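# Optimal ChebNets: Sharp Condition Numbers for Hierarchical Constructions of Deep Networks with Rectified Power Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Li and Yu [arXiv:1911.05467] convert Chebyshev expansions into deep networks of rectified power units (RePU), called ChebNets, through a hierarchical basis built from the iterates of $T_s$. Their evidence for stability is numerical. In this paper, we ask how well conditioned such a construction can be when the polynomial maps between layers and the local bases within layers are all chosen freely. For power $s$ and $m$ levels, we prove that the least possible condition number is of exact order $s^{m-1}$, with absolute constants. For $s=2$ the original ChebNet attains this order. For every $s\ge3$ it does not, and we construct a basis that does. We also show that, up to affine changes, Chebyshev maps are the only ones that avoid exponential ill-conditioning, and we determine the order of the condition number of quadratic ChebNets on every downward closed index set in fixed dimension.

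**Keywords:** Deep neural networks, Rectified power units, ChebNet, Hierarchical basis, Condition number

**MSC Classification:** 65F35, 41A10, 68T07

## 1 Introduction

Many approximation results for deep neural networks are proved by making the network emulate a polynomial. With rectified linear units the emulation is approximate [1]. With the rectified power units
$$\sigma_s(x)=\max(0,x)^s,\qquad s\ge2,$$
it can be exact. Li, Tang and Yu [2, 3] realized polynomials in power form by $\sigma_s$ networks of logarithmic depth, called PowerNets. Since the power form is exponentially ill conditioned [4], Tang, Li and Yu [5] replaced the map $x^s$ between layers by the Chebyshev polynomial $T_s$. For $s=2$, their computations indicate that the condition number of the resulting ChebNet grows linearly with the degree.

PowerNet and ChebNet are two members of a large family. Let $\Pi_n$ denote the real polynomials of degree less than $n$.

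**Definition 1.** Let $Q_0,\dots,Q_{m-2}$ be real polynomials of degree $s$, and put $R_0(x)=x$ and $R_{k+1}=Q_k\circ R_k$. For $0\le k<m$, let $(\phi_{k,i})_{0\le i<s}$ be any basis of $\Pi_s$, called the *digits* of level $k$. The polynomials
$$\Phi_j=\prod_{k=0}^{m-1}\phi_{k,j_k}\circ R_k,\qquad j=\sum_kj_ks^k,\quad 0\le j_k<s,$$
form an *$(s,m)$-hierarchical basis*.

Repeated division shows that this is a basis of $\Pi_{s^m}$. The sum $\sum c_j\Phi_j(x)$ is the final value of the recursion
$$z^{(0)}_j=c_j,\qquad z^{(k+1)}_l=\sum_{i<s}\phi_{k,i}(R_k(x))\,z^{(k)}_{sl+i}.$$
After a linear change of its inputs, each step is a PowerNet step. So every hierarchical basis gives a $\sigma_s$ network with the depth and order of size of a PowerNet. ChebNet is the choice $Q_k=T_s$, $\phi_{k,i}=T_i$. For $s=2$ its basis is denoted by $(\hat T_j)$.

Let $\|\cdot\|$ be the norm of $L^2(\mu)$, where $d\mu=dx/(\pi\sqrt{1-x^2})$ on $[-1,1]$, and let $|\cdot|$ be the Euclidean norm. The *condition number* of a basis is $\kappa=\lambda_+/\lambda_-$, where $\lambda_\pm$ are the best constants in
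$$\lambda_-|\mathbf c|\le\Big\|\sum_jc_j\Phi_j\Big\|\le\lambda_+|\mathbf c|.\tag{1.1}$$
Up to a factor $\sqrt2$, this is the condition number of the transform from Chebyshev coefficients studied in [5]. Its square is the condition number of the Hessian of the $L^2(\mu)$ least-squares loss with respect to $\mathbf c$.

On the unit circle the monomials are both hierarchical and orthonormal. It is natural to ask whether some choice of maps and digits does as well on an interval, or at least better than ChebNet. Our main result answers this question.

**Theorem 1.** *Let $\kappa^*(s,m)$ be the infimum of $\kappa$ over all $(s,m)$-hierarchical bases. There is an absolute constant $\gamma>0$ such that*
$$\gamma\,s^{m-1}\le\kappa^*(s,m)\le2\,s^{m-1}\qquad\text{for all } s\ge2,\ m\ge1.$$

We obtain three further conclusions.

1. For $s=2$, ChebNet satisfies the upper bound. The linear growth seen in [5] is therefore real, and no other choice improves its order.
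2. For $s\ge3$, the condition number of ChebNet grows at least like a power of the degree with exponent greater than one. New digits remove this loss.
3. The Chebyshev maps are forced. Any fixed deviation from them, other than an affine one, makes $\kappa$ exponential in the degree, whatever digits are used.

The recursion above goes back to Estrin [6] and is related to the scheme of Paterson and Stockmeyer [7], whose Chebyshev version is used in homomorphic encryption [8]. Kusterer and Reimer [9] studied round-off in a logarithmic-time evaluation algorithm. We could consult only their abstract, so upper estimates related to Section 2 may appear there. Exponential lower bounds for real Vandermonde and Krylov matrices are due to Beckermann [10]. We know of no earlier lower bound that covers all hierarchical bases. Networks that form every $T_j$ separately, such as those of Opschoor and Schwab [11], lie outside Definition 1 and are not subject to our bound.

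Section 2 proves the upper bounds, in one and several variables. Section 3 proves the lower bounds. Section 4 compares the results with the computations in [5], and Section 5 concludes. The original basis for $s\ge3$ is treated in the appendix.

## 2 Construction of well-conditioned hierarchical bases

We begin with notation. Put $e_0=1$ and $e_j=2$ for $j\ge1$, so that the $t_j=\sqrt{e_j}\,T_j$ are orthonormal. Let $U_j$ be the Chebyshev polynomials of the second kind, and set
$$B_n(x,y)=\frac{T_n(x)-T_n(y)}{n(x-y)},\qquad K_n(z)=\sum_{j<n}|t_j(z)|^2.$$
The letters $C$ and $\gamma$ denote positive absolute constants, which may change from line to line.

**Lemma 1.** *Let $x_1,\dots,x_n$ be the zeros of $T_n$. Then*
$$2T_iT_j=T_{i+j}+T_{|i-j|},\qquad T_i\circ T_j=T_{ij},\tag{2.1}$$
$$nB_n(x,y)=\sum_{i<n}e_iT_i(x)U_{n-1-i}(y),\qquad U_l=\sum_{j\le l,\ l-j\text{ even}}e_jT_j,\tag{2.2}$$
$$|T_n'(x_i)|=\frac n{\sqrt{1-x_i^2}},\qquad\sum_if(x_i)=n\int f\,d\mu\quad(f\in\Pi_{2n}),\tag{2.3}$$
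$$n/4\le K_n(x)\le2n\qquad(-1\le x\le1).\tag{2.4}$$

*Proof.* Formulas (2.1)–(2.3) are classical, and the upper bound in (2.4) is clear. For the lower bound put $k=2n-1$, so that $2K_n(\cos\theta)=k+\sin k\theta/\sin\theta$. By symmetry, assume $0\le\theta\le\pi/2$. The quotient is nonnegative for $\theta\le\pi/k$, and otherwise it is at least $-1/\sin\theta\ge-k/2$. ∎

### 2.1 Hierarchical bases for univariate expansions

It is classical that the divided difference $B_s$ pairs each basis of $\Pi_s$ with a dual basis. We choose digits that are their own duals, so that a bound for $\lambda_+$ also gives one for $\lambda_-$.

**Lemma 2.** *For every $s\ge2$ there is a basis $\phi_0,\dots,\phi_{s-1}$ of $\Pi_s$, with nonnegative Chebyshev coefficients, such that*
$$B_s(x,y)=\sum_{i<s}\phi_i(x)\phi_{s-1-i}(y),\qquad\phi_i(1)=\phi_{s-1-i}(1).\tag{2.5}$$
*For $s=2$ one can take $\phi_0=1$ and $\phi_1=x$.*

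*Proof.* By (2.2), $B_s(x,y)=\sum b_{ij}T_i(x)T_j(y)$, where $b_{ij}=e_ie_j/s$ if $s-1-i-j$ is a nonnegative even integer, and $b_{ij}=0$ otherwise. For $i<(s-1)/2$ put
$$g_i=\tfrac12b_{ii}T_i+\sum_{j>i}b_{ij}T_j,\qquad\phi_i=\sqrt{g_i(1)}\,T_i,\qquad\phi_{s-1-i}=\frac{g_i}{\sqrt{g_i(1)}}.$$
If $s=2h+1$, also put $\phi_h=\sqrt{b_{hh}}\,T_h$. Then $\deg\phi_i=i$ for all $i$, and (2.5) follows from the symmetry of $(b_{ij})$. ∎

For $M=s^l$ and $0\le j<M$, let $\Psi_j=\prod_{k<l}\phi_{j_k}\circ T_{s^k}$. When $s=2$, we have $\Psi_j=\hat T_j$.

**Lemma 3.** *Let $q=\sum_{j<M}c_j\Psi_j$. Then*
$$\|q\|\le|\mathbf c|\le M\|q\|,\tag{2.6}$$
*and for every $\tau\in[-1,1]$,*
$$\frac{|\mathbf c|^2}{2M^2}\le\int(1+\tau y)\,q(y)^2\,d\mu(y)\le2|\mathbf c|^2.\tag{2.7}$$

*Proof.* (1) The divided differences telescope, so (2.5) gives
$$B_M(x,y)=\prod_{k<l}B_s\big(T_{s^k}(x),T_{s^k}(y)\big)=\sum_{j<M}\Psi_j(x)\Psi_{M-1-j}(y).\tag{2.8}$$
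Put $v_j=\Psi_j(1)=\Psi_{M-1-j}(1)>0$. Setting $y=1$ and using (2.2), we obtain the Fejér kernel:
$$\sum_jv_j\Psi_j=\sum_{i<M}e_i(1-i/M)\,T_i.$$
Its inner product with each $T_i$ is at most $1$. By (2.1), the Chebyshev coefficients of $\Psi_j$ are nonnegative, and their sum is $v_j$. Hence the Gram matrix $G$ of $(\Psi_j)$ has nonnegative entries and satisfies $(G\mathbf v)_j\le v_j$. The Schur test gives $\|G\|\le1$. This proves $\|q\|\le|\mathbf c|$ and the upper bound in (2.7).

(2) Interpolate $q$ at the zeros $x_i$ of $T_M$. By (2.3), the Lagrange polynomials are $\varepsilon_i\sqrt{1-x_i^2}\,B_M(x,x_i)$ with $\varepsilon_i=\pm1$. So (2.8) yields
$$c_j=\sum_i\varepsilon_i\sqrt{1-x_i^2}\;q(x_i)\,\Psi_{M-1-j}(x_i).\tag{2.9}$$
Let $q^*=\sum c_j\Psi_{M-1-j}$. By step (1), $\sum_iq^*(x_i)^2=M\|q^*\|^2\le M|\mathbf c|^2$. Multiply (2.9) by $c_j$, sum over $j$ and apply the Cauchy–Schwarz inequality. This gives
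$$|\mathbf c|^2\le M\sum_i(1-x_i^2)\,q(x_i)^2.$$
Now use $1-x_i^2\le1$ for (2.6) and $1-x_i^2\le2(1+\tau x_i)$ for (2.7), followed in each case by (2.3). ∎

**Theorem 2.** *(a) The basis $(\hat T_j)_{j<2^m}$ has $\kappa\le2^m$.*

*(b) Let $s\ge2$ and $Q_k=T_s$. Use the digits $t_0,\dots,t_{s-1}$ at level $0$ and those of Lemma 2 at all other levels. The resulting $(s,m)$-hierarchical basis has $\kappa\le2s^{m-1}$.*

*Proof.* Part (a) is (2.6). For (b), put $M=s^{m-1}$. An expansion in this basis has the form $p=\sum_{i<s}t_i\cdot(q_i\circ T_s)$ with $q_i=\sum_{j<M}c_{ij}\Psi_j$.

For a polynomial $f$ and $0\le l\le2s-2$, the integral $\int T_l\,(f\circ T_s)\,d\mu$ equals $\int f\,d\mu$ if $l=0$, equals $\int yf(y)\,d\mu(y)$ if $l=s$, and vanishes otherwise. By (2.1), with $\mathbf q=(q_i)$,
$$\|p\|^2=\int\mathbf q(y)^T(I+yJ)\,\mathbf q(y)\,d\mu(y),\qquad J_{ii'}=\begin{cases}1,&i+i'=s,\\0,&\text{otherwise.}\end{cases}\tag{2.10}$$
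The constant symmetric matrix $J$ has eigenvalues in $\{0,\pm1\}$. Diagonalizing it by an orthogonal matrix preserves $\sum c_{ij}^2$. Applying (2.7) to each component gives $|\mathbf c|^2/(2M^2)\le\|p\|^2\le2|\mathbf c|^2$. ∎

Let $H_n$ be the matrix of [5] that takes the coefficients of a polynomial in $(T_j)_{j\le n}$ to its coefficients in $(\hat T_j)_{j\le n}$. Let $\kappa(H_n)$ be its spectral condition number.

**Corollary 1.** *For all $n\ge1$, we have $n/4\le\kappa(H_n)\le2^{\lfloor\log_2n\rfloor+1}\le2n$.*

*Proof.* For $j\ge1$, $\hat T_j$ has mean zero, because $T_{2^k}\perp\Pi_{2^k}$. Thus $H_n=1\oplus H_n'$. The matrix $H_n'$ is triangular, with diagonal entry $2^{k-1}$ at each index $2^k-1\le n$. So its eigenvalues include $1$ and a number larger than $n/4$. This proves the lower bound and shows that $\kappa(H_n)=\kappa(H_n')$.

Since $T_1,\dots,T_n$ are orthogonal with equal norms, $\kappa(H_n')$ is the condition number of $(\hat T_j)_{1\le j\le n}$. Passing to a subfamily cannot increase $\kappa$, so Theorem 2(a) gives the upper bound. ∎

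### 2.2 Multivariate expansions in downward closed spaces

In this subsection $s=2$. We first refine (2.6) by weighting each frequency separately.

**Lemma 4.** *If $p=\sum a_jt_j=\sum c_j\hat T_j$ is a polynomial, then*
$$|\mathbf c|^2\le a_0^2+49\sum_{j\ge1}j^2a_j^2.$$

*Proof.* We have $c_0=a_0$. Let $1\le k\le l$, $L=2^k$ and $M=2^l$. Consider $q=\sum_{j<M}c_j'\hat T_j$, and put
$$q^*=\sum_{j<L}c_j'\hat T_{M-1-j}=\Big(\sum_{j<L}c_j'\hat T_{L-1-j}\Big)\prod_{i=k}^{l-1}T_{2^i}.$$
For $f\in\Pi_n$, (2.1) gives $\|fT_n\|^2=\frac12\|f\|^2$. Using this $l-k$ times and then (2.6), we get $\|q^*\|^2\le(L/M)\sum_{j<L}(c_j')^2$. By (2.9) and (2.3), $\sum_{j<L}(c_j')^2\le M\|q\|\|q^*\|$. Hence
$$\Big(\sum_{j<L}(c_j')^2\Big)^{1/2}\le2^{(k+l)/2}\|q\|.$$
Apply this to each block $p_l=\sum_{2^{l-1}\le j<2^l}a_jt_j$. We obtain
$$\Big(\sum_{2^{k-1}\le j<2^k}c_j^2\Big)^{1/2}\le\sum_{l\ge k}2^{(k-l)/2}\,2^l\|p_l\|.$$
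Young's convolution inequality finishes the proof, since $\sum_l4^l\|p_l\|^2\le4\sum j^2a_j^2$ and $2/(1-2^{-1/2})<7$. ∎

A set $\Lambda\subset\mathbb N_0^d$ is *downward closed* if it contains $\nu'\in\mathbb N_0^d$ whenever $\nu'\le\nu$ coordinatewise for some $\nu\in\Lambda$. Put $\hat T_\nu(\mathbf x)=\prod_i\hat T_{\nu_i}(x_i)$, and measure $\kappa$ in $L^2(\mu^{\otimes d})$.

**Theorem 3.** *For every finite nonempty downward closed set $\Lambda$, the basis $(\hat T_\nu)_{\nu\in\Lambda}$ satisfies*
$$\max_{\nu\in\Lambda}\prod_{\nu_i>0}\frac{\nu_i}3\;\le\;\kappa\;\le\;\max_{\nu\in\Lambda}\prod_{\nu_i>0}7\nu_i.$$

*Proof.* The basis spans the same space as the orthonormal products $(t_\nu)_{\nu\in\Lambda}$, and the change of basis is triangular. Tensor products of contractions are contractions. So (2.6) and $\hat T_0=1$ give $\lambda_+=1$, and Lemma 4 gives the stated upper bound for $1/\lambda_-$.

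For the lower bound, fix $\nu\in\Lambda$. Replace each positive $\nu_i$ by the largest number $2^{k_i}-1\le\nu_i$. At the resulting index, the diagonal entry of the change of basis is
$$\prod_{\nu_i>0}2^{1/2-k_i}\le\prod_{\nu_i>0}\frac3{\nu_i}.$$
This is an eigenvalue, so it bounds $\lambda_-$ from above. ∎

**Remark 1.** On the hyperbolic cross $\prod_i\max(1,\nu_i)\le n$, Theorem 3 gives $n/3\le\kappa\le7^dn$. No logarithmic factors appear.

## 3 Lower bounds for general hierarchical bases

The lower bounds need only one splitting of the hierarchy. Let $R$ be a real polynomial of degree $n\ge2$, let $M\ge2$, and put $N=nM$. For arbitrary bases $(u_i)$ of $\Pi_n$ and $(f_l)$ of $\Pi_M$, consider the basis
$$\big(u_i\cdot(f_l\circ R)\big)_{i<n,\ l<M}\tag{3.1}$$
of $\Pi_N$, and let $\kappa$ be its condition number. For each $1\le k<m$, a hierarchical basis has this form with $R=R_k$, $n=s^k$ and $M=s^{m-k}$.

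An affine change of $R$ can be absorbed into the $f_l$. We therefore assume that $R$ is *normalized*: it has positive leading coefficient and $R([-1,1])=[-1,1]$.

The coefficient vector of $u\cdot f(R)$ is the tensor product of those of $u$ and $f$. By (1.1), all nonzero $u,v\in\Pi_n$ and $f,\tilde f\in\Pi_M$ therefore satisfy
$$\frac{\|u\,\tilde f(R)\|}{\|u\,f(R)\|}\cdot\frac{\|v\,f(R)\|}{\|v\,\tilde f(R)\|}\le\kappa^2.\tag{3.2}$$

**Remark 2.** The case $R=T_n$, $n\ge3$, shows the mechanism. Take $u=t_1-t_{n-1}$ and $v=t_1+t_{n-1}$. By (2.10),
$$\|uf(R)\|^2=2\int(1-y)f^2\,d\mu,\qquad\|vf(R)\|^2=2\int(1+y)f^2\,d\mu.$$
Let $f$ and $\tilde f$ be the Lagrange polynomials for the largest and smallest zeros of $T_M$. Then (2.3) and (3.2) give $\kappa\ge\cot(\pi/(4M))\sim4M/\pi$. So for $s\ge3$, Theorem 2(b) is asymptotically within a factor $\pi/2$ of the best choice of digits for the Chebyshev maps.

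For general $R$, we first show that moderate conditioning makes $R$ resemble $T_n$. We then construct substitutes for $u$ and $v$.

### 3.1 Rigidity of the Chebyshev maps

Let $g$ be the Green function of $[-1,1]$ with pole at infinity, so that $g(\cos\zeta)=|\operatorname{Im}\zeta|$. Define
$$\eta=n\max\{g(z):z\in\mathbb C,\ R(z)\in[-1,1]\},\qquad r(\zeta)=R(\cos\zeta).$$

**Lemma 5.** *If $M\ge4$, then $\eta\le4\log(M\kappa)/M$.*

*Proof.* The matrix that expresses a basis $(\Phi_j)$ of $\Pi_N$ in terms of $(t_j)$ has extreme singular values $\lambda_\pm$. Hence
$$\lambda_-^2K_N(z)\le\sum_j|\Phi_j(z)|^2\le\lambda_+^2K_N(z)\qquad(z\in\mathbb C).\tag{3.3}$$
The basis $(u_i)$ of $\Pi_n$ has condition number at most $\kappa$. Indeed, $\sum c_iu_i$ has coefficient vector $\mathbf c\otimes\mathbf d$ in (3.1), where $\mathbf d$ represents the constant $1$ in $(f_l)$.

Let $z$ attain the maximum defining $\eta$, and choose $x\in[-1,1]$ with $R(x)=R(z)$. Apply (3.3) first to (3.1) and then to $(u_i)$. The positive factor $\sum_lf_l(R(x))^2$ cancels, and we get
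$$\frac{K_N(z)}{K_N(x)}\le\kappa^2\,\frac{\sum_i|u_i(z)|^2}{\sum_i|u_i(x)|^2}\le\kappa^4\,\frac{K_n(z)}{K_n(x)}.$$
By (2.4), $K_N(z)\le8M\kappa^4K_n(z)$.

Next, $\sinh(j\eta/n)\le|T_j(z)|\le\cosh(j\eta/n)$. This gives $K_n(z)\le2n\cosh^2\eta$. Keeping only the last $n$ terms of $K_N$, it also gives
$$K_N(z)\ge2n\sinh^2((M-1)\eta)\ge2n\sinh^2((M-2)\eta)\cosh^2\eta.$$
Thus $\sinh((M-2)\eta)\le\sqrt{8M}\,\kappa^2$, and so
$$e^{(M-2)\eta}\le1+2\sqrt{8M}\,\kappa^2\le M^2\kappa^2.$$
The claim follows from $M-2\ge M/2$. ∎

**Lemma 6.** *We have $\|R-T_n\|^2\le2\min(1,\eta)$. If $\eta\le1$, then also*
$$|r''(\theta)+n^2r(\theta)|\le C\eta n^2\qquad(\theta\in\mathbb R).$$

*Proof.* (1) We use the Bernstein–Walsh comparison of Green functions. Let $\beta>0$ be the coefficient of $T_n$ in $R$, and put $V=g\circ R-ng$. This function is continuous, vanishes on $[-1,1]$, is subharmonic elsewhere, and tends to $\log\beta$ at infinity. By the maximum principle, $V\le0$.

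On $\{g>\eta/n\}\cup\{\infty\}$, the function $V$ is harmonic, with boundary values at least $-\eta$. Therefore
$$-\eta\le V\le0\quad\text{on }\{g>\eta/n\},\qquad\beta\ge e^{-\eta}\ge1-\eta.\tag{3.4}$$

(2) Let $\mathcal L(p)=\frac1{2n}\sum_{j=0}^{2n-1}p(\cos(j\pi/n))$. Then $\mathcal L(T_l)$ is $1$ if $2n$ divides $l$, and $0$ otherwise. It follows that $\mathcal L(RT_n)=\beta$, and that $\|p\|^2\le\mathcal L(p^2)$ when $\deg p\le n$. Since $|R|\le1$ on $[-1,1]$,
$$\|R-T_n\|^2\le\mathcal L(R^2)-2\beta+1\le2(1-\beta)\le2\min(1,\eta).$$

(3) The cosine is a covering map from the upper half-plane onto $\mathbb C\setminus[-1,1]$. On the half-plane $\operatorname{Im}\zeta>\eta/n$ we may therefore write $r=\cos\psi$, with $\psi$ holomorphic and $\operatorname{Im}\psi>0$. The function $h(\zeta)=\psi(\zeta)-n\zeta$ satisfies $\operatorname{Im}h(\zeta)=V(\cos\zeta)\in[-\eta,0]$.

Suppose $\eta\le1$ and $\operatorname{Im}\zeta=2/n$. The Schwarz integral formula on the disc of radius $1/(2n)$ about $\zeta$ gives $|h'(\zeta)|\le C\eta n$ and $|h''(\zeta)|\le C\eta n^2$. Also $0<\operatorname{Im}\psi(\zeta)\le2$. Hence
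$$r''+n^2r=\big(n^2-(\psi')^2\big)\cos\psi-\psi''\sin\psi$$
has modulus at most $C\eta n^2$ on this line. The left side is a real trigonometric polynomial. So the same bound holds on the conjugate line and, by the maximum principle, between the two lines. ∎

**Theorem 4.** *Every basis of the form (3.1), with $R$ normalized, satisfies*
$$\kappa\ge\frac1M\exp\Big(\frac M8\|R-T_n\|^2\Big).$$

*Proof.* For $M\ge4$, combine Lemmas 5 and 6. For $M=2,3$, Lemma 6 shows that the right side is at most $e^{M/4}/M<1$. ∎

**Remark 3.** Fix $s$ and the maps $Q_0,Q_1,\dots$, and let the digits depend on $m$. If $\log\kappa=o(s^m)$ as $m\to\infty$, then Theorem 4 shows that every $R_k$ is an affine function of $T_{s^k}$. In particular, no change of digits can stabilize a PowerNet.

### 3.2 The linear lower bound

We use two classical facts about real trigonometric polynomials of degree at most $n$ [12, Chapter I]. By Bernstein's inequality, one that is bounded by $1$ has derivative bounded by $n$. By the Fejér–Riesz theorem, a nonnegative one equals $|P(e^{i\theta})|^2$ for a polynomial $P$ of degree at most $n$.

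**Theorem 5.** *If $n\ge3$, every basis of the form (3.1) satisfies $\kappa\ge\gamma M$.*

*Proof.* We may assume $\kappa\le M$. Since $\kappa\ge1$, we may also assume that $M$ exceeds any fixed absolute constant. Lemma 5 then gives $\eta\le8\log M/M$, and Lemma 6 gives $|r''+n^2r|\le n^2/4$. Thus, on the real line,
$$|r'|\le n,\qquad r''\le-\frac{n^2}4\ \text{ where } r\ge\frac12,\qquad r''\ge\frac{n^2}4\ \text{ where } r\le-\frac12.\tag{3.5}$$
We proceed in four steps.

(1) *The function $r$ is rarely close to $1$.* We claim that for every interval $I$ of length at most $1/(4n)$ and every $\delta>0$,
$$\operatorname{meas}\{\theta\in I:1-r(\theta)\le\delta\}\le6\sqrt\delta/n.\tag{3.6}$$
This is trivial if $\delta\ge1/4$ or the set is empty. Otherwise (3.5) gives $r\ge1/2$ on $I$, and so $(1-r)''\ge n^2/4$ there. If two points of the set are at distance $\ell$, then at their midpoint
$$0\le1-r\le\delta-n^2\ell^2/32.$$
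This proves (3.6).

(2) *Construction of $u$.* Choose $\theta_0\in[0,\pi]$ with $r(\theta_0)=-1$. We construct $u\in\Pi_n$ such that
$$|u(\cos\theta_0)|\ge\gamma,\qquad u(\cos\theta)^2\le\frac{C\,(1-r(\theta))}{(1+n|\theta-\theta_0|)^2}\quad(0\le\theta\le\pi).\tag{3.7}$$
Write $1-r(\theta)=|P(e^{i\theta})|^2$ with $\deg P\le n$, and put
$$D(\theta)=\frac1{n-1}\sum_{j=1}^{n-1}e^{-ij\theta},\qquad w(\theta)=P(e^{i\theta})\,D(\theta-\theta_0).$$
The frequencies of $w$ lie in $[-(n-1),n-1]$. Hence $w(\theta)+w(-\theta)=\tilde u(\cos\theta)$ for a complex polynomial $\tilde u$ of degree less than $n$.

We have $|D(\theta)|\le C/(1+n\operatorname{dist}(\theta,2\pi\mathbb Z))$. For $\theta\in[0,\pi]$ we also have $\operatorname{dist}(\theta+\theta_0,2\pi\mathbb Z)\ge|\theta-\theta_0|$. Since $r$ is even, $|\tilde u|^2$ satisfies the upper bound in (3.7).

For the lower bound, note that $|w(\theta_0)|=\sqrt2$. If $\theta_0\in\{0,\pi\}$, then $w(-\theta_0)=w(\theta_0)$ and $|\tilde u(\cos\theta_0)|=2\sqrt2$.

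Otherwise $\theta_0$ is at distance at least $1/(2n)$ from $0$ and $\pi$. Indeed, if $0<\theta_0<1/(2n)$, then (3.5) gives $r\le-1/2$ and $r''>0$ on $[0,\theta_0]$, although $r'$ vanishes at both ends. The same argument applies at $\pi$.

Put $L=n-1\ge2$, so that $|D(\pm2\theta)|=|\sin L\theta|/(L|\sin\theta|)$. This is at most $\cos(L\theta/2)$ for $0<\theta\le\pi/L$, because $\sin(L\theta/2)\le(L/2)\sin\theta$ there. It is at most $1/2$ for $\pi/L\le\theta\le\pi/2$, and it is symmetric about $\pi/2$. Since $L/(4n)\ge1/6$, we get $|D(-2\theta_0)|\le\cos(1/6)$. Therefore
$$|\tilde u(\cos\theta_0)|\ge\sqrt2\,\big(1-\cos(1/6)\big).$$
In both cases, either the real or the imaginary part of $\tilde u$ satisfies (3.7).

(3) *Comparison of two products.* Let
$$F(y)=\frac{1-T_M(y)}{M^2(1-y)}\in\Pi_M.$$
Then $F(1)=1$, and $0\le F(y)\le\min\{1,\,2/(M^2(1-y))\}$ on $[-1,1]$.

Split an interval $I$ as in step (1) into the sets
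$$E_0=\{1-r\le M^{-2}\},\qquad E_k=\{4^{k-1}M^{-2}<1-r\le4^kM^{-2}\}\quad(k\ge1).$$
On $E_k$ we have $(1-r)F(r)^2\le16\cdot4^{-k}M^{-2}$. By (3.6), $\operatorname{meas}E_k\le6\cdot2^k/N$. Summing over $k\ge0$ gives
$$\int_I(1-r)F(r)^2\,d\theta\le\frac{192}{NM^2}.$$
Cover $[0,\pi]$ by consecutive intervals of length $1/(4n)$. The suprema of $(1+n|\theta-\theta_0|)^{-2}$ on these intervals have sum at most $C$. So (3.7) gives
$$\|u\,F(R)\|^2\le\frac C{NM^2}.$$
On the other hand, $uF(-R)\in\Pi_N$ takes the value $u(\cos\theta_0)$ at $\cos\theta_0$. By the Cauchy–Schwarz inequality and (2.4),
$$\|u\,F(-R)\|^2\ge\frac{u(\cos\theta_0)^2}{K_N(\cos\theta_0)}\ge\frac\gamma N.$$
Consequently $\|uF(-R)\|\ge\gamma M\|uF(R)\|$.

(4) *Conclusion.* Steps (1)–(3) used only the degree and range of $R$, together with (3.5). These are unchanged when $R$ is replaced by $-R$. So there is also a nonzero $v\in\Pi_n$ with $\|vF(R)\|\ge\gamma M\|vF(-R)\|$. Now (3.2), with $f(y)=F(y)$ and $\tilde f(y)=F(-y)$, gives $\kappa^2\ge\gamma^2M^2$. ∎

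*Proof of Theorem 1.* The upper bound is Theorem 2(b). For $s\ge3$ and $m\ge2$, apply Theorem 5 with $R=R_1$, $n=s$ and $M=s^{m-1}$. For $s=2$ and $m\ge3$, apply it with $R=R_2$, $n=4$ and $M=2^{m-2}$. In the remaining cases $s^{m-1}\le2$, and $\kappa\ge1$ suffices. ∎

**Remark 4.** Theorem 5 allows $R$ to depend on $M$ and requires no structure of $(u_i)$ or $(f_l)$. So it also applies to Paterson–Stockmeyer representations of $\Pi_N$. With $n\ge3$ baby steps and any real giant step of degree $n$, the condition number is at least $\gamma N/n$.

## 4 Explanation of the reported numerical results

We make no new computations. The table compares the values reported in [5] for $s=2$ with the upper bound of Corollary 1.

| $n$ | 10 | 50 | 100 | 200 | 500 | 1000 | 2000 |
|---|---|---|---|---|---|---|---|
| $\kappa(H_n)$ reported in [5] | 12.34 | 52.28 | 106.2 | 215.0 | 433.8 | 873.6 | 1757 |
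| $2^{\lfloor\log_2n\rfloor+1}$ | 16 | 64 | 128 | 256 | 512 | 1024 | 2048 |

It is also observed in [5] that the hierarchical coefficients of the test functions stay small, although $\kappa(H_n)$ grows. Lemma 4 accounts for this. If $f$ is Lipschitz, Parseval's identity for $\frac d{d\theta}f(\cos\theta)$ shows that every truncation of its Chebyshev series has hierarchical coefficients satisfying
$$|\mathbf c|^2\le\|f\|^2+49\int(1-x^2)f'(x)^2\,d\mu(x).$$
The right side does not depend on the degree.

## 5 Conclusion

We have shown that the best condition number of a hierarchical RePU construction is of order $s^{m-1}$, uniformly in the power and the number of levels. The Chebyshev maps of [5] are essentially the only usable ones. Its digits are optimal in order for $s=2$, while for $s\ge3$ the digits of Theorem 2(b) achieve the optimal order.

These results concern the linear map from coefficients to functions in the Chebyshev norm. They do not address perturbations of the inner weights during training. We have not determined the best constant in Theorem 1, nor whether linear growth persists when the $R_k$ are not obtained by composition.

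## Appendix A. The original hierarchical basis with general RePUs

**Theorem 6.** *The $(s,m)$-hierarchical basis with $Q_k=T_s$ and $\phi_{k,i}=T_i$ satisfies*
$$\kappa\ge\rho_s^{\,m-1},\qquad\rho_s^2=s^2+\frac{(s-1)(s-2)}3.$$
*In particular, $\kappa/\kappa^*(s,m)\to\infty$ geometrically in $m$ for each $s\ge3$.*

*Proof.* Put $N=s^m$, $y=\cos(\pi/s)$, $p(x)=NB_N(x,y)$ and $W_i=e_iU_{s-1-i}$. Telescoping as in (2.8) and using (2.2), we find that the hierarchical coefficients of $p$ are
$$c_j=\prod_{k<m}W_{j_k}\big(T_{s^k}(y)\big).$$
For $k\ge1$ we have $T_{s^k}(y)=\pm1$. Moreover,
$$\sum_{i<s}W_i(\pm1)^2=s^2+4\sum_{i=1}^{s-1}i^2=s\rho_s^2,\qquad\sum_{i<s}W_i(y)^2=\frac{2s}{\sin^2(\pi/s)}.$$
Thus $|\mathbf c|^2=2N\rho_s^{2(m-1)}/\sin^2(\pi/s)$. By (2.2),
$$\|p\|^2=\sum_{i<N}e_iU_{N-1-i}(y)^2\le\frac{2N}{\sin^2(\pi/s)}.$$
So $\lambda_-\le\rho_s^{1-m}$. The basis contains the constant $1$, so $\lambda_+\ge1$. The last assertion follows from Theorem 2(b) and $\rho_s>s$. ∎
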